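# Sharp consistency conditions and optimal rates for the extremal correlation coefficient of functional data

Claude

*Autonomous unpublished manuscript*

## Summary

Kim and Kokoszka proposed estimators of the extremal covariance and correlation of paired curves and gave a consistency theorem for independent observations with tail index $\alpha>2$. We sharpen this theorem for stationary sequences with an arbitrary strong mixing rate. We find the necessary and sufficient condition for consistency on the number of extreme pairs, and the exact order of the worst-case error. We also determine the minimax rate and give estimators that attain it. For mixing coefficients of order $j^{-\theta}$, the original estimators are rate optimal if and only if $4/\alpha+1/\theta<1$. For independent curves, we derive the limiting behaviour for every $\alpha>0$.

*Some key words*: Extremes; Functional data; Minimax rate; Stable law; Strong mixing.

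## 1. Introduction

Extreme curves tend to arrive in runs. A market crisis produces weeks of unusual intraday returns, and a heat wave produces consecutive days of unusual temperature profiles. The most extreme days in a sample may therefore represent only a few separate events, and a dependence measure computed from them may be much less accurate than their number suggests.

Kim & Kokoszka (2024) introduced the extremal covariance $\sigma_{XY}$ and the extremal correlation coefficient $\rho_{XY}$ of two random functions. Their Theorem 1 and Corollary 1 state that estimators based on the $k$ largest of $n$ independent pairs are consistent if $\alpha>2$, $k\to\infty$ and $k/n\to0$. This paper answers four questions raised by that result: (i) which $k$ give consistency under serial dependence, (ii) how large is the error, (iii) can another estimator do better, and (iv) what are the limit distributions for independent curves? The answers to the first three hold for every strong mixing rate, summable or not, and come with matching lower bounds.

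For independent observations, several related results are available. Larsson & Resnick (2012) proved asymptotic normality of an angular dependence measure for random vectors, and Clémençon et al. (2024) obtained concentration bounds for the covariance operator of extreme functional angles. Both concern bounded summands. Csörgő & Mason (1986) found the limit laws of sums of the largest scalar observations. Kokoszka et al. (2019) and Kokoszka & Kulik (2023) studied full-sample covariance operators of heavy-tailed functions. Minimax bounds for the tail index are given by Hall & Welsh (1984), Drees (2001) and Novak (2014).

For dependent observations, sufficient conditions for consistency or normality of tail statistics appear in Hsing (1991), Resnick & Stărică (1998), Rootzén et al. (1998), Drees & Rootzén (2010) and Bladt et al. (2025). The sufficiency part of our first theorem is in the spirit of that work. We are not aware of earlier necessary conditions, exact error orders or minimax rates for $\sigma_{XY}$ and $\rho_{XY}$.

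The main mathematical difficulty is that clustering and heavy tails reinforce each other. The summands of the covariance estimator generally have infinite variance when $\alpha<4$, and the largest of them may be repeated many times. Our upper bounds use truncation and the covariance inequality of Rio (1993), and do not rely on the theorem of Kim and Kokoszka. Integrals that weight a quantile function by the inverse mixing rate go back to Rio (1993) and Doukhan et al. (1994). A cut-off lag like ours is used by Deb & Mukherjee (2024). Our lower bounds use sequences that linger at large values, an idea present in Doukhan et al. (1994). We build them from overlapping blocks, as in Matheron's dead leaves model, which lets us respect any prescribed mixing rate at every lag.

## 2. Regular variation of paired functions

This section collects the definitions needed in Sections 3–5. Let $L^2$ be a separable Hilbert space of functions, of dimension at least two. For a random pair $Z=(X,Y)$ in $L^2\times L^2$, put
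$$
R=\|X\|\vee\|Y\|,\qquad \bar F(t)={\rm pr}(R>t),\qquad W=R^{-2}\big(\langle X,Y\rangle,\|X\|^2,\|Y\|^2\big)^\top ,
$$
with $W=0$ if $R=0$. We write $|\cdot|$ for the maximum norm, so $|W|\le1$.

The pair is regularly varying with index $-\alpha$, $\alpha>0$, in the sense of Hult & Lindskog (2006), if and only if two conditions hold as $t\to\infty$ (Segers et al., 2017, Proposition 3.1). First, $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ for $x>0$. Second, the law of $Z/R$ given $R>t$ converges weakly to a probability measure $\Gamma$. The law of $W$ given $R>t$ then converges to that of a vector $W^*$ with $W_2^*\vee W_3^*=1$.

Set $\gamma=E(W^*)$ and $g(w)=w_1/(w_2w_3)^{1/2}$. In polar coordinates, the parameters of Kim & Kokoszka (2024) are
$$
\sigma_{XY}=\frac{\alpha}{\alpha-2}\,\gamma_1,\qquad \rho_{XY}=g(\gamma).
$$
The second formula makes sense for all $\alpha>0$, and we use it as the definition when $\alpha\le2$.

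For $\kappa\in\{0,2\}$ with $\kappa<\alpha$, let $s_\kappa(t)=E\{(R/t)^\kappa W\mid R>t\}$. By Fubini's theorem,
$$
s_2(t)=s_0(t)+\int_1^\infty s_0(tx^{1/2})\,\frac{\bar F(tx^{1/2})}{\bar F(t)}\,dx. \tag{1}
$$
Potter's bound (Bingham et al., 1987, Theorem 1.5.6) states that, for each $\epsilon>0$,
$$
\bar F(tx)/\bar F(t)\le2\max(x^{-\alpha-\epsilon},x^{-\alpha+\epsilon})
$$
whenever $t$ and $tx$ are large enough. Dominated convergence therefore gives $s_\kappa(t)\to s_\kappa=\alpha\gamma/(\alpha-\kappa)$.

## 3. Serial dependence and the estimators

A *mixing rate* is a nonincreasing sequence $a(j)$, $j\ge0$, with $a(0)=1$ and $a(j)\to0$. A strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$ has mixing rate $a$ if, for each $j\ge1$,
$$
|{\rm pr}(A\cap A')-{\rm pr}(A){\rm pr}(A')|\le a(j),\qquad A\in\sigma(Z_i:i\le0),\quad A'\in\sigma(Z_i:i\ge j).
$$

**Assumption 1.** The sequence $Z_i=(X_i,Y_i)$ is strictly stationary with mixing rate $a$. Its marginal law is regularly varying with index $-\alpha$, $\alpha>0$, and $\gamma_2,\gamma_3>0$.

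No anticlustering condition is imposed, and pairs at different times need not be jointly regularly varying. The dependence enters our results through
$$
m_n=\min\{m\ge1:na(m)\le m\},\qquad u_n=m_n/n,\qquad N_n(u)=\#\{0\le j<m_n:a(j)>u\}.
$$
One can think of $m_n$ as the length of the longest run of extremes that the mixing rate permits in $n$ observations. It equals 1 under independence, and it is always $o(n)$.

Let $R_{(k)}$ be the $k$th largest of $R_1,\ldots,R_n$, and put
$$
S^{(\kappa)}_{n,k}=\frac1k\sum_{i=1}^n\Big(\frac{R_i}{R_{(k)}}\Big)^{\kappa}W_i\,I(R_i\ge R_{(k)}).
$$
The estimators of Kim and Kokoszka are $\hat\sigma_{n,k}=(S^{(2)}_{n,k})_1$ and $\hat\rho_{n,k}=g(S^{(2)}_{n,k})$. We compare them with
$$
\tilde\sigma_{n,k}=\frac{(S^{(0)}_{n,k})_1}{1-2\log_2(R_{(k)}/R_{(2k)})},\qquad \tilde\rho_{n,k}=g(S^{(0)}_{n,k}).
$$
The numerator of $\tilde\sigma_{n,k}$ is the angular statistic that Kim and Kokoszka mention as an alternative measure. The logarithm is a quantile-ratio estimator of $1/\alpha$, in the manner of Pickands (1975). An estimator is set to zero when it is undefined.

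## 4. Consistency and rates of convergence

We first characterize the values of $k$ that give consistency. The proofs of all results are in the Supplementary material.

**Theorem 1.** *Fix a mixing rate $a$ and $\alpha>2$.*

*(i) Let Assumption 1 hold, and let $k$, which may depend on the data, satisfy $k/m_n\to\infty$ and $k/n\to0$ in probability. Then $\hat\sigma_{n,k}\to\sigma_{XY}$ and $\hat\rho_{n,k}\to\rho_{XY}$ in probability.*

*(ii) Let $k$ be deterministic, with $k/m_n\not\to\infty$. Then there is one sequence $(Z_i)$ satisfying Assumption 1 for which neither estimator is consistent. In this sequence, $R$ is exactly Pareto and independent of $Z/R$.*

*Both statements hold for $\tilde\rho_{n,k}$ for every $\alpha>0$.*

The theorem of Kim and Kokoszka is the case of part (i) with independent observations and deterministic $k$.

Uniform rates require a bound on the bias. We use a second-order condition of the type considered by Hall & Welsh (1984), with fixed constants $\beta>0$ and $B\ge1$.

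**Assumption 2.** The law of $R$ is continuous, $\gamma_2\wedge\gamma_3\ge1/B$, and, whenever $\bar F(t)\le1/2$ and $x\ge1$,
$$
|s_0(t)-\gamma|\le B\bar F(t)^\beta,\qquad \big|\log\{x^\alpha\bar F(tx)/\bar F(t)\}\big|\le B\bar F(t)^\beta .
$$

Let $\mathcal P=\mathcal P(a,\alpha,\beta,B)$ be the class of laws of sequences that satisfy Assumptions 1 and 2.

**Definition 1.** An estimator with error $\mathcal E_n$ has *rate* $e_n$ if
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}{\rm pr}(|\mathcal E_n|>Ke_n)=0 .
$$
The rate is *exact* if, in addition, $\liminf_n\sup_{\mathcal P}{\rm pr}(|\mathcal E_n|\ge ce_n)>0$ for some $c>0$.

For $0<p\le1$ and $\kappa\in\{0,2\}$, define
$$
v_\kappa(p)=\int_0^pN_n(u)\Big(\frac{p}{u\vee u_n}\Big)^{2\kappa/\alpha}du,\qquad
\Delta_\kappa(p)=\frac1p\Big\{\frac{v_\kappa(p)}{n}\Big\}^{1/2}.
$$
Both quantities depend on $n$.

**Theorem 2.** *Let $\alpha>2$, and let $k$ be deterministic with $k/m_n\to\infty$ and $k/n\to0$. Then $\hat\sigma_{n,k}$ and $\hat\rho_{n,k}$ have the exact rate*
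$$
(k/n)^\beta+\Delta_2(k/n).
$$

The best rate over all estimators is governed by $v_0$ instead of $v_2$. Let $p_n$ be the unique solution in $(0,1]$ of
$$
np^{2+2\beta}=v_0(p),
$$
which exists by Lemma A1, and put $r_n=p_n^\beta$.

**Theorem 3.** *Fix any mixing rate $a$ and $\alpha>0$.*

*(i) With $k=\lceil np_n\rceil$, the estimator $\tilde\rho_{n,k}$ has rate $r_n$. If $\alpha>2$, so does $\tilde\sigma_{n,k}$.*

*(ii) There is $c>0$ such that, for all $n$,*
$$
\inf_{T_n}\sup_{\mathcal P}{\rm pr}(|T_n-\rho_{XY}|\ge cr_n)\ge1/4,
$$
*where the infimum is over all estimators based on $Z_1,\ldots,Z_n$. If $\alpha>2$, the same holds for $\sigma_{XY}$.*

Neither $r_n$ nor the estimators in part (i) depend on $\alpha$. Table 1 evaluates $m_n$ and $r_n$ in standard cases.

Table 1. *Orders of the consistency threshold $m_n$ and the minimax rate $r_n$*

| $a(j)$, $j\ge1$ | $m_n$ | $r_n$ |
|---|---|---|
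| $0$ | $1$ | $n^{-\beta/(2\beta+1)}$ |
| $e^{-cj}$ | $\log n$ | $(n^{-1}\log n)^{\beta/(2\beta+1)}$ |
| $(1+j)^{-\theta}$, $\theta>1$ | $n^{1/(1+\theta)}$ | $n^{-\beta/(2\beta+1+1/\theta)}$ |
| $(1+j)^{-1}$ | $n^{1/2}$ | $(n^{-1}\log n)^{\beta/(2\beta+2)}$ |
| $(1+j)^{-\theta}$, $\theta<1$ | $n^{1/(1+\theta)}$ | $n^{-\beta\theta/\{(1+\beta)(1+\theta)\}}$ |

**Corollary 1.** *Let $\alpha>2$ and $a(j)=(1+j)^{-\theta}$, $0<\theta\le\infty$, where $\theta=\infty$ means independence. The best rate of $\hat\sigma_{n,k}$, and of $\hat\rho_{n,k}$, over deterministic sequences $k=o(n)$ is*
$$
\begin{cases}
r_n, & 4/\alpha+1/\theta<1,\\
r_n(\log n)^{\beta/(2\beta+1+1/\theta)}, & 4/\alpha+1/\theta=1,\\
u_n^{\beta(\alpha-2)/(\alpha\beta+\alpha-2)}, & 4/\alpha+1/\theta>1.
\end{cases}
$$
*In the last case it exceeds $r_n$ by a power of $n$. These estimators therefore attain the minimax rate if and only if $4/\alpha+1/\theta<1$.*

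Kim and Kokoszka transform their data to have $\alpha=3$. For this index, independent observations and $\beta=1$, the best rate of $\hat\rho_{n,k}$ is $n^{-1/4}$, whereas $\tilde\rho_{n,k}$ attains $n^{-1/3}$.

## 5. Limit distributions for independent curves

For independent observations, the limit laws can be found without a second-order condition. For $k\ge2$, let $c_k(t)$ be the unique solution $c>1$ of
$$
kE\big[\min\{(R/t)^4/c^2,1\}\mid R>t\big]=1. \tag{2}
$$
Put $\hat t=R_{(k)}$, $\hat c=c_k(\hat t)$, $\Sigma=E(W^*W^{*\top})$ and $\tau^2=\nabla g(\gamma)^\top\Sigma\,\nabla g(\gamma)$.

For $\alpha\ge4$, let $\Lambda$ be a centred normal vector with covariance $\Sigma-\alpha(\alpha-4)(\alpha-2)^{-2}\gamma\gamma^\top$. For $2<\alpha<4$, let $\Lambda$ be the $(\alpha/2)$-stable vector with characteristic function $\exp\psi$, where
$$
\psi(y)=\Big(1-\frac\alpha4\Big)E\int_0^\infty\big(e^{{\rm i}xy^\top W^*}-1-{\rm i}xy^\top W^*\big)\frac\alpha2x^{-\alpha/2-1}dx .
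$$

**Theorem 4.** *Let Assumption 1 hold with independent $Z_i$ and a continuous law of $R$. Let $k$ be deterministic, with $k\to\infty$ and $k/n\to0$. The following limits hold in distribution.*

*(i) For every $\alpha>0$, $k^{1/2}[\tilde\rho_{n,k}-g\{s_0(\hat t)\}]\to N(0,\tau^2)$.*

*(ii) If $\alpha>2$, then*
$$
\frac k{\hat c}\{S^{(2)}_{n,k}-s_2(\hat t)\}\to\Lambda,\qquad
\frac k{\hat c}\big[\hat\rho_{n,k}-g\{s_2(\hat t)\}\big]\to\frac{\alpha-2}{\alpha}\nabla g(\gamma)^\top\Lambda .
$$
*Here $k/\hat c^2\to(1-4/\alpha)_+$ in probability, and $\hat c=k^{2/\alpha+o_P(1)}$ if $\alpha<4$.*

*(iii) If $\alpha=2$, then $\hat\rho_{n,k}\to\rho_{XY}$.*

*(iv) If $\alpha<2$, then $\hat\rho_{n,k}\to g(\sum_{j\ge1}E_j^{-2/\alpha}W_j^*)$. The $E_j$ are the arrival times of a unit Poisson process, and the $W_j^*$ are independent copies of $W^*$, independent of that process. The limit equals $\rho_{XY}$ almost surely if and only if $W^*$ is constant or $W_1^*=0$ almost surely.*

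The first coordinate in (ii) gives the limit law of $\hat\sigma_{n,k}$. The series in (iv) is the representation of LePage et al. (1981). Since $\nabla g(\gamma)^\top\gamma=0$, the asymptotic variance of $k^{1/2}\hat\rho_{n,k}$ for $\alpha>4$ is
$$
\tau^2\Big\{1+\frac{4}{\alpha(\alpha-4)}\Big\}.
$$
Thus, if $\tau>0$, the estimator $\tilde\rho_{n,k}$ has the smaller variance even when the two rates agree.

Suppose also that Assumption 2 holds and $k^{1/2}(k/n)^\beta\to0$. By (1), and because $\bar F(\hat t)=O_P(k/n)$, the centring $s_\kappa(\hat t)$ can be replaced by $s_\kappa$. Let $\hat\tau$ be obtained from $\tau$ by replacing $\gamma$ and $\Sigma$ with averages over the $k$ largest pairs. If $\tau>0$, then $\tilde\rho_{n,k}\pm1.96\,\hat\tau k^{-1/2}$ is an asymptotic 95% confidence interval for $\rho_{XY}$, for every $\alpha>0$.

## 6. Discussion

Weighting extreme pairs by their squared norms does not change the correlation being estimated. It does increase the variance, and it slows convergence when tails are heavy or dependence is strong. This favours $\tilde\rho_{n,k}$, which is just as easy to compute as $\hat\rho_{n,k}$.

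Several questions remain open. The rates in Section 4 describe the worst case in a mixing class, and a particular model may behave better. The optimal $k$ depends on $\beta$ and $a$, and we have not studied adaptation to them. Theorem 4 is restricted to independent observations. Finally, our results do not account for preliminary estimation of mean functions or marginal transformations.

---

# Supplementary material

Throughout, $m=m_n$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $k$, except in Section E, where $c$ is defined by (2). Under Assumption 2, these constants are uniform over $\mathcal P$. An index $i\le n$ is called *selected* if $R_i\ge R_{(k)}$.

## A. Preliminary results

We begin with properties of the deterministic quantities.

**Lemma A1.** *The sequence $m_n$ is nondecreasing, $u_n\to0$ and $a(m-1)\ge u_n/2$. For $p\ge u_n/2$,*
$$
v_\kappa(p)\ge\frac{m^2}{2n}\Big(\frac p{u_n}\Big)^{2\kappa/\alpha}. \tag{A1}
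$$
*Moreover, $p_n$ exists and is unique, $p_n\to0$, and $np_n^{1+\beta}=\{nv_0(p_n)\}^{1/2}\ge m/2$.*

*Proof.* Monotonicity and $m\le n$ follow from the definition. For each $\epsilon>0$, eventually $a(\lceil\epsilon n\rceil)\le\epsilon$, so $u_n\to0$. If $m\ge2$, minimality gives $a(m-1)>(m-1)/n\ge u_n/2$. If $m=1$, use $a(0)=1$. Hence $N_n(u)=m$ for $u<u_n/2$, which proves (A1).

The function $v_0(p)/p$ is continuous and nonincreasing, with values in $[1,m]$, while $np^{1+2\beta}$ increases from 0 to $n$. So $p_n$ exists, is unique, and satisfies $p_n^{1+2\beta}\le u_n$. If $p_n<u_n/2$, then $v_0(p_n)=mp_n$ and $p_n^{1+2\beta}=u_n>p_n$, which is impossible. Thus (A1) applies at $p_n$ and gives the last claim. ∎

The next lemma supplies all our upper bounds under dependence. We use Theorem 1.1 of Rio (1993) in the following form. If the strong mixing coefficient between two bounded variables $\xi$ and $\xi'$ is at most $b\le1$, then
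$$
|{\rm cov}(\xi,\xi')|\le4\int_0^bQ_\xi(u)Q_{\xi'}(u)\,du,\qquad Q_\xi(u)=\inf\{x\ge0:{\rm pr}(|\xi|>x)\le u\}. \tag{A2}
$$

**Lemma A2.** *Let $(Z_i)$ have mixing rate $a$, and let $f$ be real and measurable. Let $Q\ge0$ be nonincreasing and integrable on $(0,1]$, with ${\rm pr}\{|f(Z_0)|>Q(u)\}\le u$ for all $u$. Then*
$$
E\Big|\frac1n\sum_{i=1}^nf(Z_i)-Ef(Z_0)\Big|\le10J_1+3J_2^{1/2},
$$
*where $J_1=\int_0^{u_n}Q(u)\,du$ and $J_2=n^{-1}\int_0^1N_n(u)Q^2(u\vee u_n)\,du$.*

*Proof.* Let $M=Q(u_n)$, so that $Mu_n\le J_1$, and let $f_M=\max\{-M,\min(f,M)\}$. Since $E|f(Z_0)-f_M(Z_0)|\le J_1$, replacing $f$ by $f_M$ costs at most $2J_1$. Put
$$
\xi_i=f_M(Z_i)-Ef_M(Z_0),\qquad \mathcal F_i=\sigma(Z_j:j\le i),\qquad \eta_i=\xi_i-E(\xi_i\mid\mathcal F_{i-m}).
$$
Applying (A2) to $f_M(Z_i)$ and the sign of the conditional expectation gives
$$
E|E(\xi_i\mid\mathcal F_{i-m})|\le4Ma(m)\le4J_1 .
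$$
Replacing $\xi_i$ by $\eta_i$ therefore costs at most $4J_1$.

The variable $\eta_j$ is orthogonal to all bounded $\mathcal F_{j-m}$-measurable variables. Hence $E(\eta_0\eta_j)=0$ for $j\ge m$. For $0\le j<m$, the same orthogonality gives
$$
E(\eta_0\eta_j)=E(\xi_0\eta_j)=E(\xi_0\xi_j)-E\{\xi_0E(\xi_j\mid\mathcal F_{j-m})\}.
$$
By (A2) and $|\xi_0|\le2M$, this is at most $4\int_0^{a(j)}Q^2(u\vee u_n)\,du+8MJ_1$ in absolute value. Summing over $j$,
$$
E\Big(\frac1n\sum_{i=1}^n\eta_i\Big)^2\le8J_2+16u_nMJ_1\le8J_2+16J_1^2 .
$$
Taking the square root and adding the two costs proves the claim. ∎

We now construct the sequences used for lower bounds. Let $(h_t,A_t,\varepsilon_t)$, $t\in\mathbb Z$, be independent and identically distributed, with $A_t\in(0,1)$ and $\varepsilon_t\in\{-1,1\}$. The *type* $h_t$ equals $h\in\{0,1,\ldots\}$ with probability $q_h$. Type $h$ has an integer length $l_h\ge1$, and $l_0=1$. Block $t$ covers the times $t,\ldots,t+l_{h_t}-1$. Let $\iota(i)$ be the earliest block that covers time $i$. For a unit vector $\phi\in L^2$, set
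$$
X_i=A_{\iota(i)}^{-1/\alpha}\phi,\qquad Y_i=\varepsilon_{\iota(i)}X_i. \tag{A3}
$$
Call block $t$ *exposed* if no earlier block covers time $t$. An exposed block supplies the observations at all the times it covers.

**Lemma A3.** *Suppose that $b_j:=\sum_{h:l_h>j}l_hq_h\le a(j)\wedge(1/2)$ for all $j\ge1$. Then (A3) is strictly stationary with mixing rate $a$. A block is exposed with probability at least $1-b_1$, independently of its own triple. The probabilities $\pi_h={\rm pr}(h_{\iota(0)}=h)$ satisfy $l_hq_h/2\le\pi_h\le l_hq_h$.*

*Proof.* The mean length is finite, so almost surely each time is covered by finitely many blocks. Thus (A3) is well defined and stationary.

The expected number of blocks $t\le0$ that cover some time $i\ge j$ is $\sum_hq_h(l_h-j)_+\le b_j$. If there are none, deleting the blocks $t\le0$ leaves $(Z_i)_{i\ge j}$ unchanged. Consequently, each event in $\sigma(Z_i:i\ge j)$ differs by probability at most $b_j$ from an event independent of $\sigma(Z_i:i\le0)$. The covariance of an indicator with a variable $\xi$ is at most $E|\xi|$ in absolute value, so the mixing bound follows. The case $j=1$ gives the bound for exposure, an event determined by earlier blocks.

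Finally,
$$
\pi_h=q_h\sum_{t=1-l_h}^0{\rm pr}(\text{no block before }t\text{ covers time }0),
$$
and each probability in this sum lies in $[1-b_1,1]$. ∎

We call the following choice of $(A_t,\varepsilon_t)$ the *ordered design*. Put $\Pi_h=\sum_{i\ge h}\pi_i$. Given $h_t=h$, let $A_t$ be uniform on $(\Pi_{h+1},\Pi_h)$, so that higher types have larger radii. Let the signs be fair and independent of everything else. Then $A_{\iota(0)}$ is uniform on $(0,1)$, so $R$ is Pareto and independent of $Z/R$. The sequence belongs to $\mathcal P$ and has $\gamma=(0,1,1)^\top$.

Let $\nu_t$ be the number of selected indices supplied by block $t$, and let $D=\sum_{i=1}^nR_i^2I(R_i\ge R_{(k)})$. Since $\|X_i\|=\|Y_i\|=R_i$,
$$
\hat\rho_{n,k}=\sum_t\omega_t\varepsilon_t,\qquad \omega_t=\frac{\nu_tA_t^{-2/\alpha}}{D},\qquad
|\hat\sigma_{n,k}|=\frac{D}{kR_{(k)}^2}\,|\hat\rho_{n,k}|\ge|\hat\rho_{n,k}|. \tag{A4}
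$$
In the ordered design, the weights $\omega_t$ are independent of the signs.

## B. Proof of Theorem 1 in Section 4

Part (i) follows from the next proposition. Indeed, a random $k$ as in the theorem lies, with probability tending to one, between two deterministic sequences of the kind considered there.

**Proposition B1.** *Let Assumption 1 hold, and let $\kappa\in\{0,2\}$ with $\kappa<\alpha$. If $k_1/m_n\to\infty$ and $k_2/n\to0$, then $\max_{k_1\le k\le k_2}|S^{(\kappa)}_{n,k}-s_\kappa|\to0$ in probability.*

*Proof.* Define
$$
H_n(t)=\frac1{n\bar F(t)}\sum_{i=1}^n(R_i/t)^\kappa W_iI(R_i>t),\qquad G_n(t)=\frac1{n\bar F(t)}\sum_{i=1}^nI(R_i>t).
$$
Choose $\lambda$ with $\max(1/2,\kappa/\alpha)<\lambda<1$. By Potter's bound, for large $t$, Lemma A2 applies to each coordinate of the summands with $Q(u)=\{2\bar F(t)/u\}^\lambda$. Since $N_n\le m$, both $J_1$ and $J_2^{1/2}$ are at most $C\bar F(t)^\lambda u_n^{1-\lambda}$. Hence
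$$
E|H_n(t)-s_\kappa(t)|+E|G_n(t)-1|\le C\{u_n/\bar F(t)\}^{1-\lambda}. \tag{B1}
$$

Fix $b>1$. Let $\mathcal T_n$ consist of the points $t=b^j$, $j\in\mathbb Z$, for which $b^{-3\alpha}k_1\le n\bar F(t)\le b^{3\alpha}k_2$. Its smallest element tends to infinity. Since $\bar F(b^{j+1})/\bar F(b^j)\to b^{-\alpha}$, the bounds (B1) sum geometrically over $\mathcal T_n$ to $O\{(m/k_1)^{1-\lambda}\}$. Therefore
$$
\max_{t\in\mathcal T_n}\{|H_n(t)-s_\kappa|+|G_n(t)-1|\}=o_P(1). \tag{B2}
$$

Given $k\in[k_1,k_2]$, let $j$ be the largest integer with $n\bar F(b^j)\ge k$, and put $t_-=b^{j-1}$ and $t_+=b^{j+2}$. Up to errors that vanish uniformly in $k$,
$$
b^\alpha\le n\bar F(t_-)/k\le b^{2\alpha},\qquad b^{-2\alpha}\le n\bar F(t_+)/k\le b^{-\alpha}.
$$
Thus $t_\pm\in\mathcal T_n$ for large $n$. By (B2), with probability tending to one, $t_-<R_{(k)}\le t_+$ for all $k\in[k_1,k_2]$. Also, at most $k\{b^{2\alpha}-b^{-2\alpha}+o_P(1)\}$ radii lie in $(t_-,t_+]$. It follows that, uniformly in $k$,
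$$
\Big|S^{(\kappa)}_{n,k}-\Big(\frac{t_+}{R_{(k)}}\Big)^\kappa\frac{n\bar F(t_+)}kH_n(t_+)\Big|\le b^{3\kappa}(b^{2\alpha}-b^{-2\alpha})+o_P(1).
$$
On the same event, the factor multiplying $H_n(t_+)$ lies between $b^{-2\alpha}-o(1)$ and $b^{3\kappa}$. Apply (B2) and let $b\downarrow1$. ∎

*Proof of part (ii).* There are $K<\infty$ and $n_1<n_2<\cdots$ such that, with $l_h=m_{n_h}$,
$$
k(n_h)\le Kl_h,\qquad l_1/n_1\le1/2,\qquad l_{h+1}/n_{h+1}\le l_h/(2n_h).
$$
The $l_h$ are nondecreasing, so $n_{h+1}\ge2n_h$. Use the ordered design with these lengths and $q_h=1/(8n_h)$ for $h\ge1$. Type 0 receives the remaining probability.

Fix $j\ge1$. If no length exceeds $j$, then $b_j=0$. Otherwise, let $i$ be the first type with $l_i>j$. By Lemma A1,
$$
b_j\le l_i/(4n_i)\le a(l_i-1)\le a(j).
$$
Also $\sum_{h\ge1}l_hq_h\le1/4$, so Lemma A3 applies.

Now take $n=n_h$, so that $m=l_h$. For $1\le t\le n-m+1$, consider the event that block $t$ has type $h$, is exposed, and is the only block of type at least $h$ that meets $\{1,\ldots,n\}$. Its probability is at least
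$$
q_h\Big\{1-b_1-\sum_{i\ge h}(n+l_i)q_i\Big\}\ge q_h/4 .
$$
These events are disjoint and there are at least $n/2$ of them. Their union therefore has probability at least $1/64$.

On this union, one block supplies $m$ copies of the largest radius in the sample. Every other block supplies at most $m$ observations, and distinct blocks have distinct radii almost surely. Hence at most $k+m$ indices are selected, and the top block has weight at least $m/(k+m)\ge1/(K+1)$ in (A4).

Conditionally on everything else, at least one of the two signs of that block gives $|\hat\rho_{n,k}|\ge1/(K+1)$. So, for every $n=n_h$,
$$
{\rm pr}\{|\hat\sigma_{n,k}|\ge|\hat\rho_{n,k}|\ge1/(K+1)\}\ge1/128,
$$
although $\sigma_{XY}=\rho_{XY}=0$. The same argument applies, for every $\alpha>0$, to $\tilde\rho_{n,k}=\sum_t\nu_t\varepsilon_t/\sum_t\nu_t$. ∎

## C. Proof of Theorem 2 in Section 4

In this section, $k$ is deterministic, $p=k/n\to0$ and $p/u_n=k/m\to\infty$. The computation leading to (B1) gives $\Delta_\kappa(p)\le C(u_n/p)^{1-\lambda}\to0$ for $\kappa<\alpha$.

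**Proposition C1.** *If $\alpha>2$, then $\hat\sigma_{n,k}$ and $\hat\rho_{n,k}$ have rate $p^\beta+\Delta_2(p)$, and $\tilde\sigma_{n,k}$ has rate $p^\beta+\Delta_0(p)$. The estimator $\tilde\rho_{n,k}$ has the latter rate for every $\alpha>0$.*

*Proof.* Fix $\kappa\in\{0,2\}$ with $\kappa<\alpha$, and choose $t$ with $\bar F(t)=p$. The variables $U_i=\bar F(R_i)$ are uniform, and the $k$th smallest is $U_{(k)}=\bar F(R_{(k)})$. Let $\mathbb U_n$ be their empirical distribution function.

By Assumption 2 and (1), $|s_\kappa(t)-s_\kappa|\le Cp^\beta$. Assumption 2 also allows $Q(u)=(e^Bp/u)^{\kappa/\alpha}I(u<p)$ in Lemma A2 for the summands of $H_n(t)$. For indicators of probability at most $3p$, take $Q(u)=I(u<3p)$, and note that $v_0(3p)\le3v_0(p)\le3v_\kappa(p)$. In both cases, (A1) shows that $J_1\le CJ_2^{1/2}$. We obtain
$$
E|H_n(t)-s_\kappa(t)|\le C\Delta_\kappa(p),\qquad E|\mathbb U_n(u)-u|\le Cp\Delta_\kappa(p)\quad(u\le3p).
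$$

Let $0<\delta\le1/2$. By Markov's inequality, outside an event of probability at most $C\Delta_\kappa(p)/\delta$, we have $|H_n(t)-s_\kappa(t)|\le\delta$, and $|\mathbb U_n(u)-u|<p\delta$ at the four points $(1\pm\delta)p$ and $2(1\pm\delta)p$. Then
$$
1-\delta<U_{(k)}/p\le1+\delta,\qquad 1-\delta<U_{(2k)}/(2p)\le1+\delta, \tag{C1}
$$
and at most $4k\delta$ indices satisfy $1-\delta<U_i/p\le1+\delta$.

For those indices, Assumption 2 gives $|\log(R_i/t)|\le C(\delta+p^\beta)$. They include the index of $R_{(k)}$ and every index at which $I(R_i\ge R_{(k)})\ne I(R_i>t)$. Consequently,
$$
\big|S^{(\kappa)}_{n,k}-(t/R_{(k)})^\kappa H_n(t)\big|\le C\delta,\qquad |S^{(\kappa)}_{n,k}-s_\kappa|\le C(\delta+p^\beta).
$$
By (C1) and Assumption 2, also $|\log_2(R_{(k)}/R_{(2k)})-1/\alpha|\le C(\delta+p^\beta)$.

Since $\gamma_2\wedge\gamma_3\ge1/B$, the function $g$ is Lipschitz near $s_\kappa$, uniformly over $\mathcal P$. If $\alpha>2$, then $x\mapsto1/(1-2x)$ is Lipschitz near $1/\alpha$. Taking $\delta=K\Delta_\kappa(p)$ proves all the claims. ∎

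It remains to bound the error from below by each of the two terms in Theorem 2. If $R$ is standard Pareto and at most $2k$ indices are selected, then
$$
E(D)\le2kp^{-2/\alpha}+nE\{R^2I(R>p^{-1/\alpha})\}=\Big(2+\frac\alpha{\alpha-2}\Big)kp^{-2/\alpha}.
$$
Hence there is $C_0$, depending only on $\alpha$, such that
$$
{\rm pr}(D>C_0kp^{-2/\alpha})\le1/1000. \tag{C2}
$$

*The term $p^\beta$.* Let $\phi_1,\phi_2$ be orthonormal and the $U_i$ independent and uniform. Put
$$
X_i=U_i^{-1/\alpha}\phi_1,\qquad Y_i=U_i^{-1/\alpha}\{U_i^\beta\phi_1+(1-U_i^{2\beta})^{1/2}\phi_2\}.
$$
Then $W_i=(U_i^\beta,1,1)^\top$, so the sequence is in $\mathcal P$ and $\sigma_{XY}=\rho_{XY}=0$. With probability tending to one, fewer than $k$ of the $U_i$ are below $3p/4$, and at least $k/4$ lie in $(p/4,3p/4)$. By (C2), for large $n$ and with probability at least $1/2$,
$$
\hat\sigma_{n,k}\ge\hat\rho_{n,k}\ge\frac{(k/4)p^{-2/\alpha}(p/4)^\beta}{D}\ge cp^\beta .
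$$

*The term $\Delta_2(p)$.* Put $d_j=a(j)\wedge p$ for $0\le j<m$, and $d_m=0$. For $1\le h\le m$, let
$$
l_h=h,\qquad q_h=(d_{h-1}-d_h)/(2h), \tag{C3}
$$
and give type 0 the remaining probability. Then $b_j=d_j/2$ for $1\le j<m$ and $b_j=0$ for $j\ge m$, so Lemma A3 applies. Moreover, $N_n(u)=h$ for $d_h\le u<d_{h-1}$.

Use the ordered design, and write $v=v_2(p)$. If $h_t=h\ge1$, let $A_t^*$ be the image of $A_t$ under the increasing affine map from $(\Pi_{h+1},\Pi_h)$ onto $(d_h,d_{h-1})$. Since $\Pi_h\le d_{h-1}/2$ for $1\le h\le m+1$, we have $A_t\le A_t^*$ and $A_t<p/2$. Define
$$
\xi_t=h_t^2\Big(\frac p{A_t^*\vee u_n}\Big)^{4/\alpha}\quad(h_t\ge1),\qquad \xi_t=0\quad(h_t=0).
$$
These variables are independent and identically distributed. By (C3), $E(\xi_t)=v/2$, and by (A1), $\xi_t\le2nv$.

Let $\Xi$ be the sum of $\xi_t$ over the exposed blocks with $1\le t\le n-m+1$. For large $n$,
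$$
E(\Xi)\ge\frac{nv}8,\qquad E(\Xi^2)\le E\Big(\sum_{t=1}^n\xi_t\Big)^2\le\frac54(nv)^2 .
$$
The Paley–Zygmund inequality gives ${\rm pr}(\Xi\ge nv/16)\ge1/320$.

By (C1) with $\delta=1/2$, we have $U_{(k)}>p/2$ with probability tending to one. On that event, every block that contributes to $\Xi$ has $\nu_t=h_t$. At most $k+m\le2k$ indices are selected, so (C2) applies. For large $n$, it follows that, with probability at least $1/500$,
$$
\sum_t\omega_t^2\ge\frac{\Xi}{C_0^2k^2}\ge\frac{\Delta_2(p)^2}{16C_0^2}.
$$

Conditionally on the weights, the sum $\sum_t\omega_t\varepsilon_t$ has second moment $\sum_t\omega_t^2$ and fourth moment at most $3(\sum_t\omega_t^2)^2$. By the Paley–Zygmund inequality, its square is at least $\sum_t\omega_t^2/4$ with conditional probability at least $3/16$. In view of (A4), both estimators err by at least $\Delta_2(p)/(8C_0)$ with probability bounded away from zero. Together with Proposition C1, this proves Theorem 2. ∎

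## D. Proofs of Theorem 3 and Corollary 1 in Section 4

*Proof of Theorem 3.* By Lemma A1, $k=\lceil np_n\rceil$ satisfies $k/n\to0$ and $k/m\ge p_n^{-\beta}/2\to\infty$. The function $\Delta_0$ is nonincreasing, $\Delta_0(p_n)=r_n$, and eventually $p_n\le k/n\le2p_n$. Part (i) therefore follows from Proposition C1.

For part (ii), use the types (C3) with $p=p_n$, and write $v=v_0(p)$. Then
$$
\sum_{h\ge1}hq_h=p/2,\qquad \sum_{h\ge1}h^2q_h=v/2 .
$$
By Lemma A3, $\pi=\sum_{h\ge1}\pi_h$ lies in $[p/4,p/2]$. This time, let $A_t$ be uniform on $(0,\pi)$ for every type $h\ge1$, and uniform on $(\pi,1)$ for type 0. Again $R$ is Pareto.

Given the type $h$, let the sign be independent of $A_t$. Under $P_0$ it has mean zero. Under $P_1$ it has mean
$$
\delta_h=\eta h/(nv)^{1/2},\qquad \eta=4^{-\beta}/2 .
$$
Lemma A1 ensures that $\delta_h\le1$. Under $P_0$ we have $\rho_{XY}=0$. Under $P_1$ we have $\rho_{XY}=\rho_1=\sum_h\pi_h\delta_h/\pi$. Since $r_n=(v/n)^{1/2}/p$, the bounds on $\pi_h$ give
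$$
\eta r_n/2\le\rho_1\le2\eta r_n=(p/4)^\beta\le\pi^\beta .
$$

Under $P_1$, the first coordinate of $s_0(t)$ is $\rho_1\min\{1,\pi/\bar F(t)\}$, and the other two equal 1. Thus $|s_0(t)-\gamma|$ is zero when $\bar F(t)\le\pi$, and at most $\bar F(t)^\beta$ otherwise. Both laws are therefore in $\mathcal P$.

Under both laws, the sample is the same function of the blocks $2-m,\ldots,n$, of which there are at most $2n$. The Kullback–Leibler divergence of a sign with mean $\delta$ from a fair sign is at most $\delta^2$. The divergence between the two laws of the sample is thus at most
$$
2n\sum_hq_h\delta_h^2=\eta^2\le1/4 .
$$
By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$. Hence, under one of the two laws, any estimator errs by at least $\rho_1/2\ge\eta r_n/4$ with probability at least $(1-8^{-1/2})/2>1/4$. Under both laws $\sigma_{XY}=\alpha\rho_{XY}/(\alpha-2)$, which gives the claim for $\sigma_{XY}$. ∎

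*Proof of Corollary 1 and Table 1.* For $a(j)=(1+j)^{-\theta}$, with $1/\theta=0$ under independence,
$$
n^{-1}\asymp u_n^{1+1/\theta},\qquad N_n(u)\asymp(u\vee u_n)^{-1/\theta}\quad(0<u<1).
$$
Suppose that $p/u_n\to\infty$. Then $v_0(p)$ has order $p^{1-1/\theta}$ if $\theta>1$, order $\log(p/u_n)$ if $\theta=1$, and order $u_n^{1-1/\theta}$ if $\theta<1$. For $a(j)=e^{-cj}$, we have $m_n\asymp\log n$ and $v_0(p)\asymp p\log(1/p)$ for $u_n\le p\le1/2$. Solving for $p_n$ gives Table 1.

Put $\chi=4/\alpha+1/\theta$. Integrating $(u\vee u_n)^{-\chi}$ gives
$$
\Delta_2(p)\asymp
\begin{cases}
(u_n/p)^{(1+1/\theta)/2}, & \chi<1,\\
(u_n/p)^{(1+1/\theta)/2}\{\log(p/u_n)\}^{1/2}, & \chi=1,\\
(u_n/p)^{1-2/\alpha}, & \chi>1 .
\end{cases}
$$
Minimizing $p^\beta+\Delta_2(p)$ yields the three stated rates. Sequences with $k/m_n\not\to\infty$ are excluded by Theorem 1(ii), whose counterexample lies in $\mathcal P$.

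Finally, $r_n=u_n^{\beta z/(\beta+z)+o(1)}$ with $z=\min\{1,(1+1/\theta)/2\}$. The third rate has the same form with $z$ replaced by $1-2/\alpha$, which is strictly smaller when $\chi>1$. ∎

## E. Proof of Theorem 4 in Section 5

Given $R_{(k)}=t$, the $k-1$ pairs with larger radii, in order of appearance, are independent with the law of $Z$ given $R>t$. The remaining selected pair adds a bounded term to $kS^{(\kappa)}_{n,k}$, which is negligible under all the normalizations below. Since $\hat t\to\infty$ in probability, it suffices to prove the conditional limits along an arbitrary deterministic sequence $t=t_n\to\infty$.

From now on, probabilities are conditional on $R>t$, and we write $\zeta=(R/t)^2$ and $c=c_k(t)$. The law of $W$ given $\zeta>x$ converges to that of $W^*$, uniformly in $x\ge0$.

*Part (i).* The summands are bounded, so the Lindeberg theorem gives
$$
k^{1/2}\{S^{(0)}_{n,k}-s_0(t)\}\to N(0,\Sigma-\gamma\gamma^\top).
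$$
The function $g$ is homogeneous of degree zero, so $\nabla g(\gamma)^\top\gamma=0$, and the delta method proves (i). Chebyshev's inequality also gives the consistency of $\hat\tau$.

*The normalization.* By (2), $c^2=kE(\zeta\wedge c)^2\ge k$, and
$$
1=k\,{\rm pr}(\zeta>c)\int_0^12x\,\frac{{\rm pr}(\zeta>cx)}{{\rm pr}(\zeta>c)}\,dx .
$$
The ratio converges to $x^{-\alpha/2}$. If $\alpha<4$, the integral tends to $4/(4-\alpha)$ by Potter's bound. If $\alpha\ge4$, it tends to infinity by Fatou's lemma. Hence, for $x>0$, any fixed $\epsilon>0$ and large $n$,
$$
k\,{\rm pr}(\zeta>cx)\to(1-\alpha/4)_+\,x^{-\alpha/2},\qquad
k\,{\rm pr}(\zeta>cx)\le2x^{-\alpha/2}\max(x^\epsilon,x^{-\epsilon}). \tag{E1}
$$
The same two tools show that $E(\zeta\wedge c)^2$ tends to $\alpha/(\alpha-4)$ if $\alpha>4$, and to infinity otherwise. Thus $k/c^2\to(1-4/\alpha)_+$.

For $\alpha<4$, (E1) at $x=1$ and Potter's bound give $c=k^{2/\alpha+o(1)}$. In this case, on each set $(x_0,\infty)\times[-1,1]^3$ with $x_0>0$, we also have the weak convergence
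$$
k\,{\rm pr}(\zeta/c\in dx,\ W\in dw)\to\Big(1-\frac\alpha4\Big)\frac\alpha2x^{-\alpha/2-1}dx\ {\rm pr}(W^*\in dw). \tag{E2}
$$

*Part (ii), $2<\alpha<4$.* Put $\xi=\zeta y^\top W/c$. The function $e^{{\rm i}xy^\top w}-1-{\rm i}xy^\top w$ is continuous and bounded by $C\min(x,x^2)$. By (E1), very small and very large values of $x$ contribute uniformly little to its integral. So (E2) gives $kE(e^{{\rm i}\xi}-1-{\rm i}\xi)\to\psi(y)$. Since $k(E\xi)^2=O(k/c^2)\to0$, we obtain
$$
(k-1)\{\log E(e^{{\rm i}\xi})-{\rm i}E\xi\}\to\psi(y),
$$
which is the first limit in (ii).

*Part (ii), $\alpha\ge4$.* By (E1), $kE(\zeta/c-1)_+\to0$, so $\zeta$ can be replaced by $\zeta\wedge c$ in the centred sum. The centred summands, divided by $c$, are then bounded by 2, and they exceed any fixed positive level with probability $o(1/k)$. The Lindeberg condition therefore holds. Moreover,
$$
\frac k{c^2}E\{(\zeta\wedge c)^2WW^\top\}=\frac k{c^2}\int_0^c2x\,{\rm pr}(\zeta>x)E(WW^\top\mid\zeta>x)\,dx\to\Sigma,
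$$
because the scalar weights integrate to 1 by (2). Also $E\{(\zeta\wedge c)W\}\to s_2$. The limiting covariance is thus $\Sigma-(1-4/\alpha)s_2s_2^\top$, which is that of $\Lambda$.

For all $\alpha>2$, both $S^{(2)}_{n,k}$ and $s_2(\hat t)$ converge in probability to $s_2$, the former by Proposition B1. The second limit in (ii) follows from the mean value theorem and $\nabla g(s_2)=(1-2/\alpha)\nabla g(\gamma)$.

*Part (iii).* Let $d$ solve $kE(\zeta\wedge d)=d$, so that $d\ge k$. Then
$$
1=k\,{\rm pr}(\zeta>d)\int_0^1\frac{{\rm pr}(\zeta>dx)}{{\rm pr}(\zeta>d)}\,dx .
$$
The ratio tends to $1/x$, so Fatou's lemma gives $k\,{\rm pr}(\zeta>\delta d)\to0$ for each $\delta>0$. With probability tending to one, truncation at $d$ therefore changes no summand. As in part (ii), $kd^{-1}E\{(\zeta\wedge d)W\}\to\gamma$.

Each coordinate of the truncated sum, divided by $d$, has variance at most
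$$
kE\{\min(\zeta/d,1)^2\}\le\delta+k\,{\rm pr}(\zeta>\delta d)
$$
for any $\delta\in(0,1)$. Hence $kS^{(2)}_{n,k}/d\to\gamma$ in probability, and (iii) follows from the homogeneity of $g$.

*Part (iv).* The function $e^{{\rm i}xy^\top w}-1$ is bounded by $C\min(x,1)$. By (E1) and (E2), $kE(e^{{\rm i}\xi}-1)$ converges to its integral against the limit measure in (E2). Therefore $kS^{(2)}_{n,k}/c$ converges to the sum of $xw$ over the points $(x,w)$ of a Poisson process with that intensity. This sum has the law of a positive multiple of $V=\sum_jE_j^{-2/\alpha}W_j^*$. Since $V_2,V_3>0$ almost surely, $\hat\rho_{n,k}\to g(V)$.

If $W^*$ is constant or $W_1^*=0$ almost surely, then $g(V)=\rho_{XY}$. Conversely, suppose that $g(V)=\rho_{XY}$ almost surely. Then $v_1=\rho_{XY}(v_2v_3)^{1/2}$ for every $v$ in the support of $V$.

Let $w$ and $w'$ belong to the support of $W^*$. The support of $V$ contains $w$, $w'$ and $w+w'$. Indeed, for small $\delta>0$, with positive probability the terms with $E_j^{-2/\alpha}>\delta$ are just the required one or two, lying close to the prescribed vectors. The sum of the other terms is independent of these, and its expected norm tends to zero with $\delta$.

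If $\rho_{XY}=0$, it follows that $w_1=0$. Otherwise,
$$
\{(w_2+w_2')(w_3+w_3')\}^{1/2}=(w_2w_3)^{1/2}+(w_2'w_3')^{1/2}.
$$
Equality in the Cauchy–Schwarz inequality makes $(w_2,w_3)$ and $(w_2',w_3')$ proportional. Both have maximum 1, so they coincide, and then $w_1=w_1'$ as well. Thus $W^*$ is constant. ∎
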